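# Sharp Bounds on Rates of Incremental Variable-Basis Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract—An incremental approximation adds one computational unit at a time and only rescales what has already been built. We compare its errors with the errors $\sigma_m$ of best approximation by convex combinations of $m$ units. For every bounded dictionary in a Hilbert space and every function in the closure of its convex hull, we construct one incremental sequence whose $n$th error is at most an absolute constant times $\sigma_m+D\sqrt m/n$ for all $m$ and $n$. Here $D$ is the supremum of the distances from the function to the units. In the worst case over dictionaries, this bound is tight along a subsequence. In particular, a best rate $m^{-s}$, $s\ge 1/2$, guarantees the incremental rate $n^{-2s/(2s+1)}$ and no larger exponent, even when the updates may use arbitrary real coefficients. For functions outside the closure of the dictionary, geometric incremental rates hold exactly for convex series with geometrically decaying coefficients. The worst-case exponent is also determined for series with polynomially decaying coefficients. For fixed-width Gaussian mixtures whose mixing measure is compactly supported and not purely atomic, best errors decay faster than any power. Yet the optimal exponent is $1$ for incremental sequences and $1/2$ for those using line search.**

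**Index Terms—Approximation from a dictionary, geometric rates, incremental approximation, neural networks, variable-basis approximation.**

## I. Introduction

A network with one hidden layer computes a linear combination of functions taken from a dictionary $G$, such as a family of perceptrons or radial units. Many learning procedures grow such a network one unit at a time. At step $n$ they form

$$f_n=(1-\gamma_n)f_{n-1}+\gamma_n g_n,\qquad g_n\in G,\quad \gamma_n\in[0,1], \tag{1}$$

so the ratios between the weights assigned in earlier steps are never revised.

Maurey [2] showed that every function in the closed convex hull of a bounded dictionary in a Hilbert space can be approximated by $n$ units with error $O(n^{-1/2})$. Jones [3] and Barron [4] proved that sequences of the form (1) achieve the same rate. At this level of generality, therefore, nothing is lost by working incrementally. Donahue, Gurvits, Darken, and Sontag [6] studied both kinds of approximation in Banach spaces.

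Individual functions may admit much better rates. Lavretsky [5] derived geometric convergence of (1) from an angular condition. Kůrková and Sanguineti [1] modified the construction to obtain a geometric bound for every finite convex combination of units, with a ratio depending on the function. They also showed that such a bound fails on the closure of the convex hull. In another direction, Makovoz [10] improved the rate $n^{-1/2}$ for compact dictionaries. Siegel and Xu [11] showed that improvements governed by metric entropy are attained by the orthogonal greedy algorithm, which recomputes all weights at every step.

These results leave a basic question open. If a given function can be approximated quickly, how quickly can it be approximated *incrementally*, and when can the incremental rate be geometric?

The closest results known to us concern particular algorithms or finite dimension. With $\gamma_n=1/n$, herding has error $O(1/n)$ at interior points of a finite-dimensional hull [12], but the interiority assumption fails for infinite-dimensional Mercer kernels [13]. For equal weights and a finite dictionary in $\mathbb R^d$, Harvey and Samadi [14] used discrepancy theory to obtain the error $\sqrt d/n$ up to logarithmic factors, and they gave a lower bound of order $\sqrt d/n$. Canon and Cullum [15] showed that line search can be slow on polytopes; see also [16].

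In this paper, we answer the question for arbitrary bounded dictionaries in Hilbert spaces, allowing all choices of units and steps in (1). Our main result is that every $f$ in the closed convex hull of $G$ has an incremental sequence with

$$\|f-f_n\|\le C\inf_{m\ge1}\Big(\|f-\mathrm{conv}_mG\|+\frac{D\sqrt m}{n}\Big),$$

where $C$ is absolute and $D=\sup_{g\in G}\|f-g\|$. The choice $m=n$ recovers the Jones–Barron rate. We prove a matching worst-case lower bound for every prescribed majorant $\tau_m$ of the best errors such that $\sqrt m\,\tau_m$ is nonincreasing. Hence a best exponent $s\ge 1/2$ becomes the incremental exponent $2s/(2s+1)$ in the worst case, and $1/2$ is the only such exponent that is always preserved.

We then consider incremental rates beyond $1/n$. For $f$ outside the closure of $G$, summable errors force $f$ to be a countable convex combination of units. This yields a characterization of the functions with geometric incremental rates, including the ratio.

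Section II introduces the notation. Section III proves the upper bound, and Section IV proves its tightness. Section V describes functions with fast incremental rates. Section VI treats Gaussian and perceptron networks, and Section VII discusses the limits of the results.

## II. Maurey–Jones–Barron's Theorem and Incremental Sequences

Throughout, $(X,\|\cdot\|)$ is a real Hilbert space with inner product $f\cdot g$, and $G$ is a bounded nonempty subset of $X$. We write $\mathrm{conv}_mG$ and $\mathrm{span}_mG$ for the sets of convex and linear combinations of at most $m$ elements of $G$. The distance from $f$ to a set $M$ is $\|f-M\|$, and cl denotes closure. For $f\in\mathrm{cl\,conv}\,G$, let

$$\sigma_m=\|f-\mathrm{conv}_mG\|,\qquad D=\sup_{g\in G}\|f-g\|,\qquad s_G=\sup_{g\in G}\|g\|.$$

We distinguish three kinds of sequences. In each case, $e_n=\|f-f_n\|$.

- An *incremental sequence* satisfies (1), with $\gamma_1=1$.
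- An *optimal-step sequence* is an incremental sequence in which, for $n\ge2$, the step $\gamma_n\in[0,1]$ minimizes $e_n$ for the chosen $g_n$. The choice of $g_n$ is unrestricted. The constructions in [1] and [5] use such steps.
- A *linear incremental sequence* satisfies $f_0=0$ and $f_n=\alpha_nf_{n-1}+\beta_ng_n$, with $g_n\in G$ and arbitrary real $\alpha_n,\beta_n$. This includes relaxed greedy algorithms [7], matching pursuit [8], and Frank–Wolfe iterations with away steps [9].

If $c_1>0$, $c_i\ge0$, and $g_i\in G$, then

$$f_n=\frac1{W_n}\sum_{i=1}^nc_ig_i,\qquad W_n=\sum_{i=1}^nc_i, \tag{2}$$

is an incremental sequence, with $\gamma_n=c_n/W_n$. We call $f$ a *convex series* if $f=\sum_{i=1}^\infty c_ig_i$ with $g_i\in G$, $c_i\ge0$, and $\sum_ic_i=1$. Units may be repeated.

*Theorem 1 (Maurey–Jones–Barron [2]–[4]):* For every $f\in\mathrm{cl\,conv}\,G$ and every $m$, one has $\sigma_m^2\le(s_G^2-\|f\|^2)/m$. Moreover, there is an optimal-step sequence with $e_n=O(n^{-1/2})$.

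The restriction imposed by (1) is that small errors require small steps.

*Lemma 1:* Suppose that $f_n\to f$.

i) If the sequence is incremental and $\|f-G\|>0$, then $\gamma_n=O(\|f_n-f_{n-1}\|)$.

ii) If it is linear incremental and $\|f-\mathrm{span}_1G\|>0$, then $|1-\alpha_n|+\|\beta_ng_n\|=O(\|f_n-f_{n-1}\|)$.

*Proof:* In i), $f_n-f_{n-1}=\gamma_n(g_n-f_{n-1})$, and $\|g_n-f_{n-1}\|\ge\|f-G\|/2$ for large $n$. In ii),

$$f_n-f_{n-1}=(\alpha_n-1)f_{n-1}+\beta_ng_n .$$

The right-hand side has norm at least $|1-\alpha_n|\,\|f_{n-1}-\mathrm{span}_1G\|$, which gives the bound on $|1-\alpha_n|$. The same identity then bounds $\|\beta_ng_n\|$. □

## III. Rates of Incremental Approximation

We prove a form of the main estimate that can also exploit unequal weights. A *mixture* is a finite sum

$$h=\sum_jM_jh_j,\qquad M_j>0,\quad\sum_jM_j=1,\quad h_j\in\mathrm{conv}_{m_j}G.$$

Its *cost* is $B=\big(\sum_jM_j^{1/2}m_j^{1/4}\big)^2\ge1$. For $t\ge1$, define

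$$K(t)=\inf\Big(\|f-h\|+\frac{DB}{t}\Big),$$

where the infimum is over all mixtures. Then $K(t)\ge D/t$, the function $K(t)$ is nonincreasing, and $tK(t)$ is nondecreasing.

*Theorem 2:* Let $G$ be a bounded nonempty subset of a Hilbert space and $f\in\mathrm{cl\,conv}\,G$. There is an incremental sequence such that, for all positive integers $n$ and $m$,

$$\|f-f_n\|\le C\,K(n)\le C\Big(\sigma_m+\frac{D\sqrt m}{n}\Big),$$

where $C=1536$.

We may assume that $D>0$. A *list* is a finite sequence of pairs $(c_i,g_i)$ with $c_i>0$, $g_i\in G$, and $\sum_ic_i=1$. The proof constructs short lists all of whose initial segments are nearly balanced around $f$.

We use a classical fact on rearrangements (see [17]). Vectors $x_1,\dots,x_p$ with zero sum can be ordered so that every partial sum has squared norm at most $\sum_i\|x_i\|^2$. Indeed, if the current partial sum is $S$, the remaining vectors sum to $-S$. One of them therefore satisfies $S\cdot x_i\le0$, and appending it increases $\|S\|^2$ by at most $\|x_i\|^2$.

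*Lemma 2:* Let $h\in\mathrm{conv}_mG$ and let $\ell$ be a positive integer. There is a list of length at most $4\ell$, with all $c_i\le1/\ell$, such that for every $k$

$$\Big\|\sum_{i\le k}c_i(g_i-h)\Big\|\le\frac{2D\sqrt m}{\ell}.$$

*Proof:* Write $h=\sum_{r=1}^ma_rb_r$ as a convex combination of $b_r\in G$. Then $\sum_ra_r(b_r-h)=0$ and $\|b_r-h\|\le2D$.

Suppose first that $\ell\le m$. Take $\ell$ weights equal to $1/\ell$. As in [3], choose $g_k$ among the $b_r$ so that $(g_k-h)\cdot\sum_{i<k}(g_i-h)\le0$. Every partial sum then has squared norm at most $4D^2/\ell\le4D^2m/\ell^2$.

Now let $\ell>m$. Split each positive $a_r$ into $\lceil ma_r\rceil$ equal parts. This gives at most $2m$ pairs $(c,g)$, each with $c\le1/m$. The vectors $c(g-h)$ sum to zero, and their squared norms sum to at most $4D^2/m$. Order them so that all partial sums have norm at most $2D/\sqrt m$.

Repeat this ordered sequence $R=\lceil\ell/m\rceil$ times and divide all weights by $R$. The length is at most $2mR\le4\ell$, and the weights are at most $1/(mR)\le1/\ell$. Each complete repetition contributes zero, so all partial sums have norm at most $2D/(R\sqrt m)\le2D\sqrt m/\ell$. □

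*Lemma 3:* For every positive integer $N$, there is a list of length at most $4N$ such that for every $k$

$$\Big\|\sum_{i\le k}c_i(g_i-f)\Big\|\le24K(N).$$

*Proof:* Choose a mixture with $\|f-h\|+DB/N\le2K(N)$. If $B>N/2$, then $D\le4K(N)$ and a single unit suffices. Assume that $B\le N/2$, and set

$$p_j=M_j^{1/2}m_j^{1/4}B^{-1/2},\qquad \ell_j=\lfloor Np_j\rfloor .$$

Then $\sum_jp_j=1$ and $M_j\sqrt{m_j}=Bp_j^2$.

Discard the indices with $\ell_j=0$. Each has $M_j\le Bp_j^2\le Bp_j/N$, so their total weight is at most $1/2$.

For every other index, $\ell_j\ge Np_j/2$. Take the list given by Lemma 2 for $h_j$ and $\ell_j$, and label its $k$th entry with the time $c_1+\dots+c_k$. Multiply its weights by $M_j$. Merge all these sequences in order of time, breaking ties arbitrarily. The result has at most $4N$ entries.

Consider an initial segment of the merged sequence, and let $t\in(0,1]$ be the time of its last entry. It contains an initial segment of the $j$th list whose weight before scaling lies in $[t-1/\ell_j,\,t]$. Since $\|h_j-f\|\le D$, the contribution of that list to $\sum c_i(g_i-f)$ differs from $tM_j(h_j-f)$ by at most

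$$M_j\Big(\frac{2D\sqrt{m_j}}{\ell_j}+\frac D{\ell_j}\Big)\le\frac{6DBp_j}{N}.$$

A discarded index contributes zero, which differs from $tM_j(h_j-f)$ by at most $M_jD\le DBp_j/N$. Summing over $j$, we find that the partial sum has norm at most

$$\|h-f\|+6DB/N\le12K(N).$$

The total weight is at least $1/2$. Normalizing it to one completes the proof. □

*Proof of Theorem 2:* For $l=0,1,2,\dots$, take the list from Lemma 3 with $N=2^l$ and multiply its weights by $4^l$. Concatenate these sequences and define $f_n$ by (2).

Suppose that the $n$th entry belongs to the $l$th list. Since $K(2^k)\le2^{l-k}K(2^l)$ for $k\le l$,

$$W_ne_n\le24\sum_{k=0}^l4^kK(2^k)\le48\cdot4^lK(2^l).$$

If $l\ge1$, then $W_n\ge4^{l-1}$, and so $e_n\le192K(2^l)$. This also holds for $l=0$, because $e_n\le D\le K(1)$. Moreover, $n<8\cdot2^l$, whence

$$K(2^l)\le8K(8\cdot2^l)\le8K(n).$$

This proves the first inequality. The second follows by taking mixtures with a single term, whose cost is $\sqrt m$. □

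For the bound involving $\sigma_m$, the construction reduces to the following procedure at each level $l$:

1. Choose a near-best $m$-term approximant, with $m$ balancing $\sigma_m$ against $D\sqrt m/2^l$.
2. Split its weights, order the pieces, and repeat them as in Lemma 2, with $\ell=2^l$.
3. Append the resulting list with total weight $4^l$.

*Corollary 1:* Let $f\in\mathrm{cl\,conv}\,G$.

i) If $\sigma_m=O(m^{-s})$ with $s\ge1/2$, there is an incremental sequence with $e_n=O(n^{-2s/(2s+1)})$.

ii) If $\sigma_m=O(q^m)$ with $0<q<1$, there is one with $e_n=O(\sqrt{\log n}/n)$.

iii) There is one with $e_n=o(n^{-1/2})$ if and only if $\sigma_m=o(m^{-1/2})$.

*Proof:* For i), take $m=\lceil n^{2/(2s+1)}\rceil$. For ii), take $m=\lceil\log n/\log(1/q)\rceil$. For the "if" part of iii), take $m=\lceil\delta n\rceil$ to obtain $\limsup\sqrt n\,e_n\le CD\sqrt\delta$ for every $\delta>0$. The converse follows from $\sigma_n\le e_n$. □

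## IV. Tightness of the Rates

Any element of $\mathrm{conv}_nG$ is the $n$th term of some incremental sequence. Thus no obstruction to incrementality can be seen at a single prescribed $n$. The next theorem shows that the loss in Theorem 2 can nevertheless be forced infinitely often.

*Theorem 3:* Let $\{\tau_m\}$ be a positive sequence with $\tau_1\le1$ and $\sqrt m\,\tau_m$ nonincreasing, and put

$$\omega_n=\inf_{m\ge1}\Big(\tau_m+\frac{\sqrt m}{n}\Big).$$

There are a bounded subset $G$ of a separable Hilbert space and $f\in\mathrm{cl\,conv}\,G$, with $D\le1$ and $\sigma_m\le\tau_m$ for all $m\ge2$, such that the following hold.

i) Every incremental sequence has $e_n>\omega_n/400$ for infinitely many $n$.

ii) If $\tau_m=m^{-s}$ with $s\ge1/2$, no linear incremental sequence has $e_n=O(n^{-a})$ with $a>2s/(2s+1)$.

For $\tau_m=m^{-s}$, one has $\omega_n\ge n^{-2s/(2s+1)}$. For $\tau_m=2^{1-m}$, the quantity $\omega_n$ is of order $\sqrt{\log n}/n$. Hence both rates in Corollary 1 i) and ii) are optimal.

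The dictionary consists of regular simplices of increasing dimension whose barycenters approach $f$. Let $z$, $u_j$, and $v_{j,i}$, for $j\ge1$ and $1\le i\le2^j$, be orthonormal. Set

$$\varepsilon_j=\tau_{2^{j+1}},\qquad g_{j,i}=z+\varepsilon_ju_j+v_{j,i}-2^{-j}\sum_{r=1}^{2^j}v_{j,r},$$

and let $G=\{g_{j,i}\}$ and $f=z$. We call $\{g_{j,i}\}_i$ the $j$th block.

By assumption, $\varepsilon_j^2\le2^{-j-1}$ and $\varepsilon_{j+1}^2\le\varepsilon_j^2/2$. Therefore

$$1/2\le\|g_{j,i}-f\|^2=\varepsilon_j^2+1-2^{-j}\le1 .$$

The barycenter of the $j$th block is $z+\varepsilon_ju_j$. Hence $\sigma_m\le\varepsilon_j\le\tau_m$ for $2^j\le m<2^{j+1}$.

Let $U$ and $P$ be the orthogonal projections onto the closed spans of the $u_j$ and of the $v_{j,i}$, respectively. Both annihilate $f$. For $x\in\mathrm{span}\,G$, the sum of its coefficients in the $j$th block is $M_j(x)=x\cdot u_j/\varepsilon_j$, and $\sum_jM_j(x)=x\cdot z$. Put $T_J(x)=\sum_{j>J}M_j(x)$. Since $\sum_{j\le J}\varepsilon_j^{-2}\le2\varepsilon_J^{-2}$, the Cauchy–Schwarz inequality gives

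$$|x\cdot z-T_J(x)|\le\sqrt2\,\|Ux\|/\varepsilon_J. \tag{3}$$

So an accurate approximant must carry most of its weight in large blocks. The next lemma shows that weight can enter those blocks only slowly.

*Lemma 4:* Let $x_k=\sum_{i\le k}c_ig_i$ for $k\le L$, with real $c_i$ and $g_i\in G$. If $\|Px_k\|\le\eta$ for all $k\le L$, then for every $J\ge1$

$$|T_J(x_L)|\le3\eta\big(L2^{-J/2}+\sqrt L\big).$$

*Proof:* Let $x$ be a combination of $p\le2^J$ units. Suppose that it uses $p_j\ge1$ distinct units from a block $j>J$, with coefficients $w_i$. Then $p_j\le2^{j-1}$, and the component of $Px$ in this block has squared norm

$$\sum_iw_i^2-2^{-j}M_j(x)^2\ge M_j(x)^2\Big(\frac1{p_j}-2^{-j}\Big)\ge\frac{M_j(x)^2}{2p_j}.$$

By the Cauchy–Schwarz inequality, $|T_J(x)|\le\sqrt{2p}\,\|Px\|$.

Cut the sum defining $x_L$ into consecutive segments of $2^J$ terms and at most one shorter segment. The image under $P$ of each segment has norm at most $2\eta$. Adding the resulting estimates and using $2\sqrt2<3$ proves the lemma. □

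*Proof of Theorem 3:* i) Suppose that $e_n\le\omega_n/400$ for all large $n$. The sequence $\omega_n$ is nonincreasing, and $\omega_n\le2/\sqrt n$. By Lemma 1, $\gamma_n\to0$. Choose $n_0$ such that $\gamma_n<1$ for $n>n_0$. For $n\ge n_0$, the sequence has the form (2), with fixed $c_i\ge0$, $W_{n_0}=1$, and $W_{n-1}/W_n=1-\gamma_n$ for $n>n_0$.

For some $j$, the number $\kappa=f_{n_0}\cdot u_j$ is positive. All units have nonnegative inner product with $u_j$, so $e_n\ge\kappa/W_n$. Thus $W_n$ grows at least as fast as a positive multiple of $\sqrt n$. As $5/4<\sqrt2$, it follows that $W_{2n}\ge\frac54W_n$ for infinitely many $n$.

Take such an $n$, sufficiently large, and let $n'\in(n,2n]$ be the first index with $W_{n'}\ge\frac54W_n$. Since the steps tend to zero, $W_{n'}\le2W_n$. For $n\le k\le n'$, set

$$x_k=\frac{\sum_{n<i\le k}c_ig_i}{W_{n'}-W_n}=\frac{W_kf_k-W_nf_n}{W_{n'}-W_n}.$$

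Then $x_{n'}\cdot z=1$. Both $\|Px_k\|$ and $\|Ux_k\|$ are at most

$$\frac{W_ke_k+W_ne_n}{W_n/4}\le\frac{12\,\omega_n}{400}=:\eta .$$

Let $J$ be the largest index with $\varepsilon_J\ge3\eta$; it exists when $n$ is large. By (3), $T_J(x_{n'})\ge1/2$. Lemma 4 gives

$$\tfrac12\le3\eta n2^{-J/2}+3\eta\sqrt n .$$

The last term is less than $1/4$, so $2^{J/2}/n\le12\eta$. Taking $m=2^{J+2}$ in the definition of $\omega_n$, we obtain

$$\omega_n\le\varepsilon_{J+1}+2\cdot2^{J/2}/n\le27\eta=0.81\,\omega_n,$$

a contradiction.

ii) Suppose that $e_n=O(n^{-a})$ with $a>2s/(2s+1)$. Then $a>1/2$, and we can choose $\theta>0$ with $2(1-a)<\theta<a/s$. Put

$$J(n)=\lceil\theta\log_2n\rceil,\qquad \nu=\min\{a-\theta s,\ a+\theta/2-1,\ a-1/2\}>0 .$$

By (3), uniformly for $n\le k\le2n$,

$$T_{J(n)}(f_k)=1+O(n^{-\nu}). \tag{4}$$

For $g\in G$ and real $\beta$, one has $\|f-\beta g\|^2\ge(1-\beta)^2+\beta^2/2\ge1/3$. Hence $\alpha_n\to1$ by Lemma 1. Choose $n_0$ such that $\alpha_n\in[1/2,2]$ for $n>n_0$, and define

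$$\lambda_n=\prod_{n_0<k\le n}\alpha_k,\qquad h_n=f_n/\lambda_n .$$

Each difference $h_n-h_{n-1}$ is a multiple of a single unit.

Let $n\le k\le2n$, and assume that $\lambda_i\ge\lambda_n/4$ for $n\le i\le k$. Then $\|P(h_i-h_n)\|=O(n^{-a})/\lambda_n$ for these $i$. By Lemma 4, uniformly in $J\ge J(n)$,

$$|T_J(h_k)-T_J(h_n)|=O(n^{-\nu})/\lambda_n. \tag{5}$$

Taking $J=J(n)$ and using (4), we get $\lambda_n/\lambda_k=1+O(n^{-\nu})$. For large $n$, this implies $\lambda_k\ge\lambda_n/2$, and hence $\lambda_{k+1}\ge\lambda_n/4$. By induction on $k$, the assumption holds throughout $[n,2n]$. In particular, $\lambda_{2^l}$ converges to some $\lambda\in(0,\infty)$.

Now sum (5) over the intervals $[2^l,2^{l+1}]$ with $l_0\le l<L$, using $J=J(2^L)$ in all of them. This gives

$$|T_J(h_{2^L})-T_J(h_{2^{l_0}})|=O(2^{-\nu l_0}),$$

with a constant independent of $L$ and $l_0$. As $L\to\infty$, the first term tends to $1/\lambda$ by (4). The second is eventually zero, because $h_{2^{l_0}}$ uses finitely many blocks. For large $l_0$, this is a contradiction. □

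## V. Functions With Geometric and Summable Rates

The bound in Theorem 2 never falls below order $1/n$ when $D>0$. We now show what a function must look like if its incremental errors are summable. Functions in $\mathrm{cl}\,G$ are excluded, since for them any rate is obtained with $\gamma_n=1$. The idea behind iii), that line search limits the total length of the steps, goes back to the polytope bound in [15].

*Theorem 4:* Let $f\in\mathrm{cl\,conv}\,G$ and $f\notin\mathrm{cl}\,G$.

i) If an incremental sequence has $\sum_ne_n<\infty$, then $f$ is a convex series with $c_n=O(e_{n-1}+e_n)$.

ii) For $0<q<1$, an incremental sequence with $e_n=O(q^n)$ exists if and only if $f$ is a convex series with $c_n=O(q^n)$.

iii) If an optimal-step sequence has $\sum_ne_n/\sqrt n<\infty$, then $f$ is a convex series.

iv) If $\|f-\mathrm{span}_1G\|>0$ and a linear incremental sequence has $\sum_ne_n<\infty$, then $f=\sum_ib_ig_i$ with real $b_i$ and $\sum_i\|b_ig_i\|<\infty$.

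*Proof:* i) By Lemma 1, $\gamma_n=O(e_{n-1}+e_n)$, so $\sum_n\gamma_n<\infty$. Set $\pi_n=\prod_{k>n}(1-\gamma_k)$ and $c_n=\gamma_n\pi_n\le\gamma_n$. Then $\pi_n\to1$, and expanding (1) gives

$$\pi_nf_n=\sum_{i\le n}c_ig_i,\qquad\pi_n=\sum_{i\le n}c_i. \tag{6}$$

Let $n\to\infty$.

ii) Necessity follows from i). Conversely, after deleting initial zero terms of the series, define $f_n$ by (2). Since $\sum_ic_i(g_i-f)=0$,

$$e_n\le\frac D{c_1}\sum_{i>n}c_i=O(q^n). \tag{7}$$

iii) Here $f_n$ is the projection of $f$ onto the segment joining $f_{n-1}$ and $g_n$. Thus $e_n$ is nonincreasing and $\|f_n-f_{n-1}\|^2\le e_{n-1}^2-e_n^2$. By the Cauchy–Schwarz inequality,

$$\sum_{2^l<n\le2^{l+1}}\|f_n-f_{n-1}\|\le2^{l/2}e_{2^l}.$$

The hypothesis and monotonicity imply that the right-hand side is summable over $l$. Lemma 1 gives $\sum_n\gamma_n<\infty$, and we conclude as in i).

iv) By Lemma 1, the series $\sum_n|1-\alpha_n|$ and $\sum_n\|\beta_ng_n\|$ converge. In

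$$f_n=\sum_{i\le n}\beta_i\Big(\prod_{i<k\le n}\alpha_k\Big)g_i,$$

the products are therefore uniformly bounded and converge as $n\to\infty$. The claim follows by dominated convergence. □

Summability is the exact threshold in i).

*Proposition 1:* Let $\{\rho_n\}\subset(0,1/2]$ be nonincreasing, with $\rho_n\to0$ and $\sum_n\rho_n=\infty$. There are a bounded dictionary $G$ and $f\in\mathrm{cl\,conv}\,G\setminus\mathrm{cl}\,G$ such that $f$ is not a convex series, but some incremental sequence has $e_n=\rho_n$ for all $n$.

*Proof:* Let $\{u_n\}$ be orthonormal, let $f=0$, and let $G$ consist of

$$g_1=\rho_1u_1,\qquad g_{n+1}=\frac{\rho_{n+1}}{\rho_n}u_{n+1}-(1-\rho_n)u_n .$$

These norms lie between $\rho_1$ and $\sqrt2$. The steps $\gamma_{n+1}=\rho_n$ give $f_n=\rho_nu_n$.

Suppose that $\sum_nc_ng_n=0$ with summable $c_n\ge0$. Put $d_0=c_1$ and $d_n=c_{n+1}/\rho_n$. The coordinate along $u_n$ gives $d_{n-1}=(1-\rho_n)d_n$. If $c_1=0$, all coefficients vanish. If $c_1>0$, then $c_{n+1}\ge c_1\rho_n$, contradicting summability. □

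Convex series with $c_i=O(i^{-b})$, $b>1$, have best errors $\sigma_m=O(m^{1/2-b})$. This follows by the standard device of keeping the leading terms and applying Theorem 1 to the tail (see [18]). For incremental sequences, the exponent has three regimes:

$$\varphi(b)=\begin{cases}b-\frac12,&1<b\le\frac32,\\[2pt] 1,&\frac32\le b\le2,\\[2pt] b-1,&b\ge2.\end{cases}$$

*Theorem 5:* Let $b>1$. Every convex series over a bounded dictionary with $c_i=O(i^{-b})$ has an incremental sequence with $e_n=O(n^{-\varphi(b)})$, with an additional factor $\log^2n$ when $b=3/2$. For every $b>1$, there is such a series for which no incremental sequence has $e_n=O(n^{-a})$ with $a>\varphi(b)$.

*Proof:* For $b\ge2$, the upper bound follows from the first inequality in (7).

For $b<2$, fix $n$ and put $L=\lceil\log_2n\rceil$. For $0\le j<L$, group the terms with $2^j\le i<2^{j+1}$, and let the remaining terms form group $L$. Omit groups of weight zero. Group $j$ has weight $M_j=O(2^{j(1-b)})$. By Theorem 1, the barycenter of group $L$ is within $s_G2^{-L/2}$ of $\mathrm{conv}_{2^L}G$. We obtain a mixture with $m_j=2^j$ and

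$$\|f-h\|=O(n^{1/2-b}),\qquad\sqrt B=O\Big(\sum_{j=0}^L2^{j(3-2b)/4}\Big).$$

Thus $B$ is $O(n^{3/2-b})$, $O(\log^2n)$, or $O(1)$, according as $b<3/2$, $b=3/2$, or $b>3/2$. Theorem 2 gives the upper bound.

For the lower bound, take orthonormal $u_j$ and $v_{j,i}$, with $j\ge0$ and $1\le i\le2^j$. Let

$$G=\{u_j+v_{j,i}\},\qquad f=\kappa\sum_{j,i}2^{-jb}(u_j+v_{j,i}),$$

where $\kappa$ makes the coefficients sum to one. Enumerating the units block by block gives $c_i=O(i^{-b})$. Also $f\notin G=\mathrm{cl}\,G$.

Suppose that $e_n=O(n^{-a})$, and consider $n=2^{j-1}$. At least half of the units in the $j$th block are absent from $f_n$. Hence $e_n\ge\kappa2^{-jb}2^{(j-1)/2}$, and so $a\le b-1/2$.

If $a>1$, then (6) holds. Comparing coordinates along $v_{j,i}$ shows that the coefficients $c_k$ of all occurrences of $u_j+v_{j,i}$ sum to $\kappa2^{-jb}$. Therefore, for $n=2^{j-1}$,

$$f_n\cdot u_j\le\frac{f\cdot u_j}{2\pi_n},\qquad f\cdot u_j=\kappa2^{j(1-b)} .$$

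As $\pi_n\to1$, we obtain $e_n\ge\kappa2^{j(1-b)}/3$ for large $j$, and so $a\le b-1$. Altogether,

$$a\le\min\big\{b-\tfrac12,\ \max\{1,b-1\}\big\}=\varphi(b).\qquad\square$$

## VI. Rates for Gaussian and Perceptron Networks

For Gaussian units of fixed width, the distinction between best, incremental, and optimal-step approximation appears for every mixing measure that is not purely atomic.

*Corollary 2:* Let $X=L^2(\mathbb R^d)$, $\psi(x)=e^{-\|x\|^2}$, and $G=\{\psi(\cdot-\theta)\mid\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact. Let

$$f=\int_\Theta\psi(\cdot-\theta)\,d\mu(\theta),$$

where $\mu$ is a Borel probability measure that is not purely atomic. Then:

i) $\sigma_m=O(\exp(-cm^{1/d}))$ for some $c>0$;

ii) some incremental sequence has $e_n=O((\log n)^{d/2}/n)$, while every linear incremental sequence has $\sum_ne_n=\infty$;

iii) some optimal-step sequence has $e_n=O(n^{-1/2})$, while every optimal-step sequence has $\sum_ne_n/\sqrt n=\infty$.

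*Proof:* We use moment matching, as in [19]. The map $\theta\mapsto\psi(\cdot-\theta)$ extends to an entire function on $\mathbb C^d$ with values in the complexification of $X$. Its Taylor polynomial of total degree less than $k$ therefore approximates it within $O(2^{-k})$, uniformly on $\Theta$. By Carathéodory's theorem, some probability measure on $\Theta$ with at most $k^d$ atoms has the same moments of degree less than $k$ as $\mu$. Hence $\sigma_{k^d}=O(2^{-k})$, which proves i).

The upper bound in ii) follows from Theorem 2 with $m=\lceil\log_2n\rceil^d$. The one in iii) is Theorem 1.

The Fourier transform of $\psi$ has no zeros. A representation $f=\sum_ib_i\psi(\cdot-\theta_i)$ with $\sum_i|b_i|<\infty$ would thus imply $\mu=\sum_ib_i\delta_{\theta_i}$, contrary to the assumption. In particular, $f\notin\mathrm{span}_1G$. This set is closed, because $G$ is compact and its elements have the same nonzero norm. The lower bounds now follow from Theorem 4 iv) and iii). □

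For $d=1$, these functions have geometric best rates, but no update of the form $\alpha_nf_{n-1}+\beta_ng_n$ approximates them geometrically. The lower bounds for convex updates also hold for Heaviside and rectified linear perceptrons with smooth targets.

*Corollary 3:* Let $\Omega\subset\mathbb R^d$ be bounded, open, and connected, and let $X=L^2(\Omega)$. Let $\vartheta_0$ be the Heaviside function and $\vartheta_1(t)=\max\{t,0\}$. For $k\in\{0,1\}$ and $A>0$, set

$$G=\{\pm A\,\vartheta_k(w\cdot x+b)\mid\|w\|+|b|\le1\}.$$

Suppose that $f\in\mathrm{cl\,conv}\,G$ belongs to $C^{k+1}(\Omega)$ and is not a polynomial of degree at most $k$. Then every incremental sequence has $\sum_ne_n=\infty$, and every optimal-step sequence has $\sum_ne_n/\sqrt n=\infty$.

*Proof:* For $k=0$, elements of $\mathrm{cl}\,G$ take only the values $0,\pm A$ almost everywhere, so the continuous ones are constant. For $k=1$, the set $G$ is compact, and its elements of class $C^2(\Omega)$ are affine. Thus $f\notin\mathrm{cl}\,G$.

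The distributional derivatives of order $k+1$ of each unit are measures concentrated on a hyperplane, with uniformly bounded total variations. For a convex series, these derivatives are therefore singular with respect to Lebesgue measure. For $f$, they are continuous functions. If $f$ were a convex series, they would vanish, and $f$ would be a polynomial of degree at most $k$. Apply Theorem 4. □

## VII. Discussion

Theorems 2 and 3 determine the worst-case cost of freezing the relative weights of a network. If the best error reaches $\varepsilon$ with $m$ units, an incremental sequence reaches and maintains accuracy of order $\varepsilon$ after about $D\sqrt m/\varepsilon$ steps. The cost comes from the frozen weights. If they may be recomputed, one can keep all units of near-best approximants of sizes $1,2,4,\dots$ and lose only a factor of four in the number of units.

Theorem 4 explains how far the geometric incremental bounds of [1] and [5] can extend. Outside the closure of the dictionary, they can hold only for convex series with geometrically decaying coefficients. For every such series, some incremental sequence attains the same ratio.

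The results have the following limits. The sequence in Theorem 2 is built from near-best approximants or mixtures, and we do not claim that a greedy rule finds it. The dictionary in Theorem 3 is constructed for the purpose and is not compact; we do not know a standard family of neural units for which the exponent $2s/(2s+1)$ is forced when $s>1/2$. For linear incremental sequences, Theorem 3 determines the exponent but not the exact order. The logarithmic factors in Corollary 2, and in Theorem 5 at $b=3/2$, also remain undetermined.
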